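# The Cost of Exactness in Barrier Function Methods for Lipschitz Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Pillo and Facchinei proposed barrier methods for Lipschitz programs in which, under compactness and a constraint qualification, the penalty parameter is eventually constant. We determine how much of this behavior can be obtained from few local evaluations. Fix the number of constraints, a feasible starting point, and a bound Δ on the decrease of the objective. A *rule* prescribes, for each vector of constraint violations, a convex set of acceptable multipliers, and has compact graph. If the rule is enforced by a barrier function of height Δ, a randomized method meets it approximately with a dimension-free number of evaluations and no constraint qualification. Otherwise, at a tolerance independent of the dimension $n$, every randomized method needs $c\exp(ne^{-C/\sqrt\theta})$ evaluations. This holds even for smooth programs, with an added ball constraint and no curvature bound, whose nearly active constraint gradients are orthonormal to within θ. For small θ and rules that accept feasible points with suitably bounded multipliers, we prove an upper bound of the same form, up to a polynomial factor. For these problems, the transition from polynomial to superpolynomial cost occurs at θ of order $1/\log^2 n$.

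**Key Words.** Lipschitz programming, Exact penalty functions, Barrier functions, Constraint qualifications, Oracle complexity.

**AMS Classification.** 90C30, 90C60, 49J52.

## 1. Introduction

An exact penalty function promises a feasible stationary point at a finite value of the penalty parameter (see [10] for a general theory). For a Lipschitz program with objective $f$ and constraint violation $v$, Di Pillo and Facchinei [8] introduced the exact barrier function

$$Z(x;\varepsilon)=f(x)+\frac1\varepsilon\,\frac{v(x)}{\alpha-v(x)} .$$

It controls the violation in two ways. The barrier confines every descent method to the set where $v<\alpha$. Exactness, which holds when this set is bounded and the generalized gradients of $v$ at its infeasible points stay away from zero, removes all infeasible stationary points for small ε.

For smooth equality constraints, Theorem 19 of [8] gives an algorithm whose penalty parameter is eventually constant and whose limit points are KKT points. Theorem 20 there treats feasible starting points. The authors point out that these algorithms are conceptual, and they expect that existing minimization methods can supply suitable approximations. We ask how many evaluations such guarantees require.

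Stationary points in the sense of Goldstein [12] can be found by randomized methods at a cost independent of the dimension [7], [21]. Grimmer and Jia [13] extended this to inequality constraints and a feasible start. They obtain bounded multipliers under a qualification on *convex combinations* of gradients over balls of fixed radius, which is stronger than the pointwise condition of [8]. For feasible sets known to the method, there are polynomial bounds in the stochastic setting [2] and exponential lower bounds for deterministic methods [9].

The closest lower bounds are those of Kornowski and Shamir [16] and of Kornowski, Padmanabhan, and Shamir [15]. The latter construct 1-Lipschitz functions that take exponentially many queries to minimize, although their generalized gradients have norm at least 1/100 away from the minimizers. Read as a constraint, such a function shows that an *infeasible* start is hard when the condition number is a large constant. It does not tell us which guarantees can be had from a feasible start, or how well conditioned the constraints must be for regularity to help.

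We answer both questions, for a fixed number of constraints. First, we consider all guarantees that tie the multipliers to the violations through a compact relation with convex sections. Such a guarantee has dimension-free cost at every tolerance if and only if a barrier function enforces it. If none does, the cost is exponential in $n$ even under a strong form of linear independence. For example, multipliers of norm at most $M$ and violation at most η have dimension-free cost exactly when $M\eta\ge\Delta$, where Δ bounds the decrease of the objective. This is the trade-off that an ordinary penalty gives with no regularity at all.

Second, for a small deviation θ of the constraint gradients from orthonormality, the cost of exactness is $\exp(ne^{-\Theta(1/\sqrt\theta)})$ up to polynomial factors. The constants inside Θ in our two bounds differ.

Several ideas come from elsewhere.

- Hiding the directions that make a function nonstationary is the idea of [16]. Revealing an instance a few levels per query is standard [3], [19].
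- Our oscillations at many scales are in the spirit of Nash [18].
- Slow rotation across scales, and the corresponding rigidity of near-isometries, go back to John [14]. A related logarithmic dependence on the dimension appears in [17].
- The chains of Section 3 follow Conley [6] and the metric approach to Hamilton–Jacobi inequalities [11].
- Gaussian smoothing is used as in [20].

Section 2 states the main theorem. Section 3 examines its assumptions and proves a theorem of the alternative for barriers. Section 4 proves the lower bound, and Section 5 applies the theorem to particular guarantees and to $Z$. Section 6 gives the algorithms.

We use the following notation.

Norms are Euclidean, $B(x;\delta)$ is the closed ball, and $w_+$ is the componentwise positive part of $w$.

$\partial\varphi$ is Clarke's generalized gradient [5], and $\partial_\delta\varphi(x):=\operatorname{co}\bigcup_{y\in B(x;\delta)}\partial\varphi(y)$. Unlike the set with the same name in [8], this set is convexified.

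## 2. Problem Formulation and Main Result

We study the program

$$\text{(P)}\qquad \min f(x),\qquad g_0(x)\le0,\quad g(x)\le 0,\quad h(x)=0,$$

where $x\in\mathbb R^n$, $g$ has $m$ components, $h$ has $p$ components, and $r:=m+p\ge1$. The scalar constraint $g_0$ serves only to provide compactness, and $g_0\equiv-1$ is allowed. Put

$$G:=(g,h),\qquad u:=(g_+,h),\qquad u_0:=(g_0)_+,\qquad v:=\|(u_0,u)\|.$$

The map $u=(u_1,\dots,u_r)$ takes values in $\mathcal K:=\mathbb R^m_+\times\mathbb R^p$.

Fix $\alpha,L,\Delta>0$. We call (P) *admissible* if $f$ is $L$-Lipschitz, every constraint function is 2-Lipschitz, the origin is feasible, and $f(0)-\inf_{\mathbb R^n}f\le\Delta$.

**Definition 1.** A *rule* is a map $\Lambda:\mathcal K\rightrightarrows\mathcal K$ with compact graph and convex, possibly empty, values. Put $\Lambda_\tau(u):=\operatorname{co}\Lambda(\mathcal K\cap B(u;\tau))$. A point $x$ is a *τ-solution* if $g_0(x)\le\alpha$ and there are $\lambda_0\ge0$ and $\lambda\in\Lambda_\tau(u(x))$ with

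$$\operatorname{dist}\Big(0,\ \partial_\tau f(x)+\sum_{i=0}^r\lambda_i\,\partial_\tau u_i(x)\Big)\le\tau. \tag{1}$$

An empty value of Λ forbids the corresponding violation. Inequalities that are slack throughout $B(x;\tau)$ contribute nothing to (1). The guarantee of an exact method corresponds to the rule with $\Lambda(0)=\mathcal K\cap B(0;M)$ and $\Lambda(u)=\emptyset$ for $u\ne0$.

**Definition 2.** A *barrier of height Δ* for Λ is a Lipschitz function $\psi:\mathcal K\to\mathbb R$ such that $\psi(0)\le0$ and

$$\nabla\psi(u)\in\Lambda(u)\quad\text{for almost every }u\text{ with }\psi(u)<\Delta .$$

The next two conditions are Assumption A1 of [8] and a quantitative form of Assumption A2 of [8].

**Assumption A1.** *The set $\{x: v(x)<\alpha\}$ is bounded.*

**Assumption A2(θ).** *If $0<v(x)\le\alpha$ and $\xi\in\partial v(x)$, then $1-\theta\le\|\xi\|\le1+\theta$.*

The lower bound holds under a much stronger condition.

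**Definition 3.** An admissible program is *θ-regular* if its functions are $C^\infty$, if $g_0(x)=\|x\|-R$ for some $R$ and all $\|x\|\ge1$, and if the following holds whenever $g_0(x)\le\alpha$. The gradients of those functions among $g_0,G_1,\dots,G_r$ whose absolute value at $x$ is at most α have a Gram matrix with eigenvalues in $[1-\theta,1+\theta]$.

A *method* chooses query points adaptively and measurably, possibly at random. At each point it receives the germs of all the problem functions, and hence all their local information. Its output is its last query. It *finds* a point of a given kind on a class of programs if it succeeds with probability at least 2/3 on each member. Queries are counted in the worst case.

The positive constants $c,C$, and those implied by $O(\cdot)$, may depend on $m,p,\alpha,L,\Delta,\Lambda$, but never on $n,\theta,\tau$. We write $M$ for a positive bound on the norms of the multipliers allowed by Λ.

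**Theorem 1.** *Let Λ be a rule, $0<\tau\le1$, and $0<\theta\le1/2$.*

(i) *If Λ has a barrier of height Δ, some method finds a τ-solution of every admissible program with $C\tau^{-5}\log(2/\tau)$ queries.*

(ii) *If Λ has no barrier of height Δ and $\tau\le c\theta^2$, every method that finds a τ-solution of every θ-regular program makes at least*
$$c\exp\big(ne^{-C/\sqrt\theta}\big)$$
*queries.*

(iii) *If $\Lambda(0)\supseteq\mathcal K\cap B(0;4L)$ and $\theta\le c$, some method finds a τ-solution of every admissible program satisfying A2(θ) with at most*
$$C(n/\tau)^C\exp\big(ne^{-c/\sqrt\theta}\big)$$
*queries.*

We have not optimized the polynomial factors. The upper bounds use the following result of Davis et al. [7, Corollary 2.5].

**Procedure 𝒟.** *Let $W$ be $L_W$-Lipschitz, with its values available everywhere and its gradients at points of differentiability. Let $x\in\mathbb R^n$, $\delta,\epsilon>0$, and $0<\gamma\le1/2$. With probability at least $1-\gamma$, after $O((1+L_W^2\epsilon^{-2})\log(1/\gamma))$ evaluations, the procedure either certifies that $\operatorname{dist}(0,\partial_\delta W(x))\le\epsilon$ or returns $x^+\in B(x;\delta)$ with $W(x^+)\le W(x)-\delta\epsilon/4$.*

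## 3. Discussion of the Assumptions

We first check that θ-regular programs lie within the scope of [8]. In particular, for rules as in Theorem 1(iii), they always have τ-solutions.

**Proposition 2.** *A θ-regular program with $\theta\le1/2$ satisfies A1 and A2(θ). It has a global solution, which is a KKT point with multiplier norm at most $2L$. If $\varepsilon<1/(2\alpha L)$, then $Z(\cdot\,;\varepsilon)$ has no stationary point with $0<v<\alpha$.*

*Proof.* The form of $g_0$ gives A1. If $0<v(x)\le\alpha$, then $\nabla v(x)$ is a combination of the gradients of the violated constraints with a unit coefficient vector. This gives A2(θ).

The feasible set is nonempty and compact, and the active gradients are independent. So a global solution exists and has multipliers of norm at most $L/\sqrt{1-\theta}$. Finally, for $0<v<\alpha$ we have $\|\nabla Z\|\ge 1/(2\varepsilon\alpha)-L$. □

The next result says that a rule without a barrier fails on a one-dimensional program, with objective $F$ and constraint values $U$.

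**Proposition 3.** *Suppose that Λ has no barrier of height Δ. Then there are $\beta,t_1>0$ and $C^\infty$ functions $F:\mathbb R\to[-\Delta,\infty)$ and $U:\mathbb R\to\mathcal K$ with these properties.*

(i) *$F(0)=0$, $U(0)=0$, and $U,U',U'',F',F''$ are bounded.*

(ii) *$\Lambda_\beta(U(t))=\emptyset$ for $t\ge t_1$.*

(iii) *Let $\lambda\in\Lambda_\beta(U(t))$, and let $\kappa\in[0,1]^r$ satisfy $\kappa_i=1$ whenever $i>m$ or $U_i(t)>\beta$. Then*
$$F'(t)+\sum_{i=1}^r\kappa_i\lambda_iU_i'(t)\le-\beta. \tag{2}$$

*Proof.* For $0<\sigma<\Delta$, a *σ-chain* is a finite sequence $(u^j,s_j)_{j=0}^k$ in $\mathcal K\times(-\infty,\Delta-\sigma]$ that starts at $(0,0)$ and satisfies

$$\|u^{j+1}-u^j\|\le\sigma,\qquad s_{j+1}-s_j\ge\langle\lambda,u^{j+1}-u^j\rangle\quad\forall\lambda\in\Lambda_{2\sigma}(u^j).$$

It *escapes* if $\Lambda_{2\sigma}(u^k)=\emptyset$.

We first show that an escaping chain exists for some σ. Suppose not. Let $\psi_\sigma(u)$ be the infimum of $\Delta-\sigma$ and of the final levels $s_k$ of the σ-chains ending at $u$. A chain ending at $(u,s)$ can be prolonged along a segment to $(\tilde u,s+M\|\tilde u-u\|)$, provided this level is at most $\Delta-\sigma$. Hence

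$$\psi_\sigma(\tilde u)\le\psi_\sigma(u)+M\|\tilde u-u\|.$$

Outside a bounded set independent of σ, the set $\Lambda_{2\sigma}$ is empty, so $\psi_\sigma=\Delta-\sigma$ there. The functions $\psi_\sigma$ are therefore finite, $M$-Lipschitz, and uniformly bounded. Along a sequence $\sigma\downarrow0$ they converge to a Lipschitz function ψ with $\psi(0)\le0$.

Let ψ be differentiable at $u\in\operatorname{int}\mathcal K$, with $\psi(u)<\Delta$, and let $\tau>0$. For small σ in the sequence some chain ends at $u$, so $\Lambda_\tau(u)\neq\emptyset$. Take $d$ with $\|d\|\le\tau/2$, $u+d\in\mathcal K$, and $\psi(u)+M\|d\|<\Delta$. For small σ, the sets $\Lambda_{2\sigma}$ along $[u,u+d]$ lie in $\Lambda_\tau(u)$. Prolonging nearly optimal chains along this segment and passing to the limit gives

$$\psi(u+d)-\psi(u)\le\max_{\lambda\in\Lambda_\tau(u)}\langle\lambda,d\rangle .$$

Thus $\nabla\psi(u)\in\Lambda_\tau(u)$. Since the graph is compact and the values are convex, $\bigcap_{\tau>0}\Lambda_\tau(u)=\Lambda(u)$. So ψ is a barrier of height Δ, a contradiction.

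Now fix an escaping σ-chain. Let $e\in\mathcal K$ have its first $m$ entries equal to 1 and the others equal to 0. Choose $\epsilon>0$ with $\epsilon\sqrt r\le\sigma/2$ and $(M\sqrt r+k+2)\epsilon\le\sigma$. Define a continuous curve $(\bar U,\bar F)$ that equals $(0,-\epsilon t)$ for $t\le1$, takes the values

$$\big(u^j+\epsilon e,\ -s_j-(M\sqrt r+j+2)\epsilon\big)\quad\text{at }t=j+2,\qquad 0\le j\le k,$$

is affine between consecutive integers, and is constant for $t\ge k+2$.

Put $\beta=\epsilon/4$ and $t_1=k+2$. Choose $\zeta\in(0,1)$ so that $\bar U$ varies by at most β on intervals of length $2\zeta$. Let $(U,F)$ be the mollification of $(\bar U,\bar F)$ by an even kernel of radius ζ. Then $F\ge-\Delta$ and (i) holds.

The derivative at $t$ is a convex combination of the slopes of the pieces that meet $[t-\zeta,t+\zeta]$. It suffices to check (2) for each such slope.

- The slopes on $(-\infty,1]$ and $[1,2]$ satisfy (2) for all $\|\lambda\|\le M$ and all κ.
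- If $[j+2,j+3]$ is met, with $j<k$, then $\|U(t)-u^j\|\le3\sigma/2+\beta$. Hence $\Lambda_\beta(U(t))\subseteq\Lambda_{2\sigma}(u^j)$. Also $U_i(t)\ge\epsilon-\beta>\beta$ for $i\le m$, so all $\kappa_i$ equal 1. The chain inequality gives (2).
- If the last piece is met, then in the same way $\Lambda_\beta(U(t))\subseteq\Lambda_{2\sigma}(u^k)=\emptyset$.

This proves (ii) and (iii). □

## 4. The Lower Bound

The program of Proposition 3 need not satisfy any constraint qualification. We make it regular by adding to each constraint a function of new variables. The gradient of this function has norm nearly 1 everywhere, yet a method making few queries sees only values near zero.

**Proposition 4.** *There is an absolute constant $C_0$ such that the following holds. Let $0<\mu\le1$, $Q=\exp(C_0/\sqrt\mu)$, and let $k,T$ be positive integers. There is a random function φ, of class $C^\infty$ near the unit ball of $\mathbb R^{2k}$, with these properties.*

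(i) *Every realization satisfies, for $\|y\|\le1$,*
$$\big|\,\|\nabla\varphi(y)\|-1\big|\le\mu,\qquad |\langle y,\nabla\varphi(y)\rangle-\varphi(y)|\le\mu .$$

(ii) *If a method makes $T$ queries to φ in the unit ball, the probability that $|\varphi|>1/Q$ at one of them is at most $24T^2\exp(-k/(16Q^8))$.*

*Proof.* All constants in this proof are absolute. Put $\Gamma=\log Q$, which is large when $C_0$ is large. Let $J=3T+1$ and $\ell_j=Q^{-j}$.

*(a) The levels.* Split $y$ into two blocks in $\mathbb R^k$. Let $y^{(j)}$ be the first block for even $j$ and the second for odd $j$. With independent uniform signs $\epsilon_i$ and phases $\omega_{ji}$, define

$$\varphi_0(y)=\frac1{\sqrt k}\sum_{i=1}^k\epsilon_iy^{(0)}_i,\qquad \varphi_j(y)=\frac{\sqrt2\,\ell_j}{k}\sum_{i=1}^k\sin\Big(\frac{\sqrt k\,y^{(j)}_i}{\ell_j}+\omega_{ji}\Big),\quad 1\le j\le J.$$

Consecutive levels have orthogonal gradients. Moreover $\|\nabla\varphi_j\|\le\sqrt2$ and $\|\nabla^2\varphi_j\|\le\sqrt2/\ell_j$. We measure how atypical $y$ is for level $j$ by

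$$a_j(y):=\max\Big\{|\varphi_j(y)|/\ell_j,\ \ \big|\|\nabla\varphi_j(y)\|^2-1\big|,\ \ |\langle y,\nabla\varphi_j(y)\rangle|\Big\}.$$

On $B(0;2)$ we have $a_j\le3$, and $\ell_ja_j$ is 5-Lipschitz.

For fixed $\|y\|\le1$, each of the three quantities is the absolute value of a sum of independent centered variables. The squares of the bounds on these variables add up to at most $2/k$. Hoeffding's inequality [1] gives

$$\Pr\big[a_j(y)>Q^{-4}/2\big]\le6\exp\big(-k/(16Q^8)\big). \tag{3}$$

Let

$$\bar\rho:=\max\Big\{Q^{-J-1},\ \max_{0\le j\le J}\ell_j(a_j-Q^{-4})\Big\},$$

and let ρ be its mollification at radius $\zeta=Q^{-J-5}$. For $\|y\|<3/2$ we have $\rho\ge Q^{-J-1}$, $\|\nabla\rho\|\le5$, and $\bar\rho\le\rho+5\zeta\le2\rho$. Therefore

$$|\varphi_j|\le\ell_ja_j\le2\rho+Q^{-j-4}. \tag{4}$$

*(b) The choice of a level.* Fix an even $C^\infty$ function χ with compact support in $(-1,1)$, equal to 1 near 0, such that $\chi(s)^2+\chi(s-1)^2=1$ on $[0,1]$. Let $C_1\ge1$ bound $|\chi'|$ and $|\chi''|$. Put $w_j(s)=\chi(s-j-2)$, except that $w_0(s)=1$ for $s\le2$. For $s\le J+2$,

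$$\sum_{j=0}^J w_j^2=1,\qquad\sum_{j=0}^J w_jw_j'=0. \tag{5}$$

Call $j$ *active* at $s$ if $j+1<s<j+3$, or if $j=0$ and $s<3$. At most two indices are active, and they are consecutive. For the others, $w_j$ and its derivatives vanish.

Let $\nu=12C_1/\Gamma$, so that $1/Q\le\nu\le1$. Define

$$A(y,s)=\sum_jw_j'(s)\varphi_j(y),\qquad E(y,s)=A(y,s)^2+\nu^2\rho(y)^2-Q^{-2s}.$$

We claim that $E(y,\cdot)$ has exactly one zero. It is negative for very negative $s$ and positive for $s>J+2$. At any zero, put $\sigma=Q^{-s}$. Then $|A|\le\sigma$ and $\nu\rho\le\sigma$. By (4), each active $j$ satisfies

$$|\varphi_j|\le\ell_ja_j\le2\rho+\sigma/Q\le3\sigma/\nu. \tag{6}$$

Hence $|\partial_sA|\le6C_1\sigma/\nu=\Gamma\sigma/2$, and

$$\partial_sE=2A\,\partial_sA+2\Gamma\sigma^2\ge\Gamma\sigma^2>0. \tag{7}$$

So the zero $s(y)\le J+2$ is unique, and it is smooth by the implicit function theorem. From (6) we also get $\sigma\le|A|+\rho\le2C_1(2\rho+\sigma/Q)+\rho$, whence

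$$\sigma\le10C_1\rho. \tag{8}$$

We set

$$\varphi(y):=\sum_jw_j(s(y))\,\varphi_j(y).$$

*(c) Proof of (i).* If $s(y)<2$, then $\varphi=\varphi_0$ near $y$, and both left-hand sides in (i) vanish.

Let $s(y)\ge2$. Each active $j$ has $\sigma<\ell_j/Q$, so (6) gives $a_j\le3/(\nu Q)=O(\Gamma^{-2})$. We have

$$\nabla\varphi=\sum_jw_j\nabla\varphi_j+A\nabla s,\qquad \nabla s=-\frac{2A\nabla_yA+2\nu^2\rho\nabla\rho}{\partial_sE}.$$

By (7), this becomes

$$\nabla\varphi=\sum_j(w_j+b_1w_j')\nabla\varphi_j+b_2\nabla\rho,\qquad |b_1|\le\frac2\Gamma,\quad|b_2|\le\frac{2\nu}\Gamma=O(\Gamma^{-2}).$$

The term of order $1/\Gamma$ cancels in the norm, because (5) gives

$$\sum_j(w_j+b_1w_j')^2=1+b_1^2\sum_j(w_j')^2=1+O(\Gamma^{-2}).$$

The active gradients are orthogonal and have squared norms $1+O(\Gamma^{-2})$. Thus $\|\nabla\varphi\|=1+O(\Gamma^{-2})$. The bound on $a_j$ also shows that $\varphi$ and $\langle y,\nabla\varphi\rangle$ are $O(\Gamma^{-2})$. Since $\Gamma^{-2}=\mu/C_0^2$, (i) holds for large $C_0$.

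*(d) Proof of (ii).* Let $\varphi^{[i]}$ be the function obtained from the same construction after replacing $\varphi_j$ and $a_j$ by zero for all $j<i$. Step (b) still applies, and $\varphi^{[i]}$ depends only on the levels $j\ge i$.

For $4\le i\le J$, call a point $y$ of the unit ball *$i$-typical* if $a_j(y)\le Q^{-4}/2$ for all $j<i$. We claim that at such a point

$$\varphi=\varphi^{[i-3]}\ \text{near }y,\qquad|\varphi(y)|\le1/Q. \tag{9}$$

On $B(y;2\zeta)$ and for $j<i$ we have $\ell_j(a_j-Q^{-4})\le-Q^{-J-4}/2+10\zeta<0$. Hence, near $y$, the two constructions have the same ρ, and $\rho\le3Q^{-i}$. By (8), $\sigma<Q^{1-i}$, so $s>i-1$ and every active index is at least $i-3$. The zero of $E$ is therefore also the zero for $\varphi^{[i-3]}$, and the two functions agree. Finally, (6) and (8) give $|\varphi(y)|\le14Q^{-i}\le1/Q$.

Put $i_t=J-3(t-1)$ for $1\le t\le T$. Consider the auxiliary run in which query $t$ is answered from $\varphi^{[i_t-3]}$. Its $t$th query depends only on the random seed and on the levels $j\ge i_t$. By (3), all its queries are $i_t$-typical except with probability at most $6JT\exp(-k/(16Q^8))$. When they are, (9) and induction show that the true run coincides with the auxiliary one, and $|\varphi|\le1/Q$ at every query. Since $J\le4T$, (ii) follows. □

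*Proof of Theorem 1(ii).* We may assume $n\ge2r+1$, since otherwise the bound is less than 1 for small $c$. Take $F,U,\beta,t_1$ from Proposition 3. Let

$$\mu=c_0\theta,\qquad R=\mu^{-3},\qquad k=\lfloor(n-1)/(2r)\rfloor\ge n/(6r),$$

where $c_0>0$ is a sufficiently small constant. It suffices to treat $\tau=\mu^2$. Given a method with $T$ queries, take φ from Proposition 4 for $rT+1$ queries.

Write $x=(t,y_1,\dots,y_r,z)$, where $t\in\mathbb R$, $y_i\in\mathbb R^{2k}$, and $z$ collects the remaining coordinates. On $B(0;3R)$ define

$$\bar G_i(x)=U_i(\mu t)+3R\big[\varphi(y_i/(3R))-\varphi(0)\big].$$

Let $\pi:\mathbb R^n\to B(0;3R)$ be a smooth 1-Lipschitz radial map that is the identity on $B(0;2R)$. Our program is

$$G_i=\bar G_i\circ\pi,\qquad f(x)=F(\mu t)+q(\|x\|).$$

Here $q$ is smooth, vanishes on $[0,R-3]$, has $0\le q'\le L/2$, and has $q'=L/2$ on $[R-2,\infty)$. For $g_0$ we take a smooth 1-Lipschitz function equal to $\|x\|-R$ for $\|x\|\ge1$. The program is admissible when $c_0$ is small.

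By Proposition 4(i), the Gram matrix of $\nabla G_1,\dots,\nabla G_r$ is $I+O(\mu)$ on $B(0;2R)$. The same statement gives $|\varphi(0)|\le\mu$, and hence

$$|\langle x,\nabla G_i(x)\rangle|\le|G_i(x)|+O(\mu R)\qquad\text{on }B(0;2R). \tag{10}$$

If $|g_0(x)|\le\alpha$ and $|G_i(x)|\le\alpha$, then (10) gives $\langle\nabla g_0(x),\nabla G_i(x)\rangle=O(\mu)$. So every realization is θ-regular.

Call $x\in B(0;R+\alpha)$ *ordinary* if $|G_i(x)-U_i(\mu t)|\le\tau$ for all $i$. We show that no ordinary point is a τ-solution.

*Case 1: $\|x\|\ge R-1$.* Put $e=x/\|x\|$. On $B(x;\tau)$ we have $G_i=O(1)$. Using (10), on this ball

$$\langle e,\nabla f\rangle\ge L/2-O(\mu),\qquad\langle e,\nabla g_0\rangle\ge0,\qquad\langle e,\nabla G_i\rangle=O(\mu).$$

So (1) fails for all $\lambda_0\ge0$ and all $\|\lambda\|\le M$.

*Case 2: $\|x\|<R-1$.* Here $\partial_\tau u_0(x)=\{0\}$. Since $\|u(x)-U(\mu t)\|\le\sqrt r\,\tau$, we have $\Lambda_\tau(u(x))\subseteq\Lambda_\beta(U(\mu t))$.

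Let $\lambda\in\Lambda_\tau(u(x))$. Then $t<t_1/\mu$, so on $B(x;\tau)$ the $t$-derivative of $q(\|\cdot\|)$ is at most $C/(\mu R)=C\mu^2$. The $t$-component of any element of $\partial_\tau u_i(x)$ has the form $\kappa_i\mu U_i'(\mu t)+O(\mu^2)$ with $\kappa_i\in[0,1]$. We can take $\kappa_i=1$ if $i>m$. We can also do so if $U_i(\mu t)>\beta$, because then $G_i\ge\beta-3\tau>0$ on the ball.

By (2), every element of the set in (1) has $t$-component at most $-\beta\mu+O(\mu^2)<-\tau$. So (1) fails again.

The $T$ queries to the program can be answered with $rT+1$ queries to φ, one of them at the origin. Suppose $|\varphi|\le1/Q$ at all of these. Since $6R/Q\le\tau$ for small μ, the output either is ordinary or has $g_0>\alpha$, and the method fails. Averaging over φ, a successful method must satisfy

$$24(rT+1)^2\exp\big(-k/(16Q^8)\big)\ge2/3 .$$

As $k\ge n/(6r)$ and $Q=\exp(C_0/\sqrt{c_0\theta})$, the bound follows. □

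**Remark 1.** The hard programs are smooth, but their second derivatives are not bounded uniformly in $T$. This is essential, since exact penalty methods have dimension-free bounds when the gradients have a fixed Lipschitz constant [4]. No such constant is assumed in [8], even for the smooth Algorithm Model III of that paper.

## 5. Further Results

For rules that involve only norms, the existence of a barrier is decided by an integral.

**Proposition 5.** *Let $\eta\ge0$ and let $b:[0,\eta]\to[0,\infty)$ be continuous. Put $\Lambda(u)=\mathcal K\cap B(0;b(\|u\|))$ for $\|u\|\le\eta$, and $\Lambda(u)=\emptyset$ otherwise. Then Λ has a barrier of height Δ if and only if $\int_0^\eta b\ge\Delta$.*

*Proof.* If the inequality holds, take $\psi(u)=\int_0^{\min\{\|u\|,\eta\}}b$. Conversely, let ψ be a barrier. Then $\min\{\psi,\Delta\}$ equals Δ for $\|u\|\ge\eta$, and for $\|u\|<\eta$ its gradient has norm at most $b(\|u\|)$ almost everywhere. Integrate along almost any ray from the origin. □

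Call a rule *tractable* if it falls under Theorem 1(i). We give three examples.

1. The rule $\|\lambda\|\le M$, $\|u\|\le\eta$ is tractable if and only if $M\eta\ge\Delta$. The exact rule, with $\eta=0$, is never tractable.

2. Add the complementarity requirement $\|\lambda\|\,\|u\|\le\omega$, where $0<\omega\le M\eta$. With $b(s)=\min\{M,\omega/s\}$, the rule is tractable if and only if
$$M\ge(\omega/\eta)\,e^{\Delta/\omega-1}.$$
So multipliers exponentially large in $\Delta/\omega$ must be allowed, although the hard programs have true multipliers of norm at most $2L$.

3. Let $m=0$, $p=2$, and $\Lambda(0)=B(0;M)$. For $0<\|u\|\le\eta$ let $\Lambda(u)=\{MOu/\|u\|\}$, where $O$ is a rotation by an angle in $(0,\pi)$, and let $\Lambda(u)$ be empty otherwise. This field has nonzero circulation on small circles. So the rule is not tractable for any $M,\eta,\Delta>0$, however small the angle.

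We next return to the function $Z$. Every point with $v<\alpha$ in the level set of $Z$ through the origin satisfies

$$v\le\eta^*:=\frac{\alpha\varepsilon\Delta}{1+\varepsilon\Delta}.$$

This estimate uses only the barrier. No method of subexponential cost can improve it, even when $Z$ is exact.

**Theorem 6.** *Let $m=1$, $p=0$, $\varepsilon>0$, and $0\le\eta\le\eta^*$, and let the constants depend on ε and η. Consider the task of finding $x$ with*
$$v(x)\le\eta,\qquad\operatorname{dist}(0,\partial_\tau Z(x;\varepsilon))\le\tau .$$

(i) *If $\eta=\eta^*$ and $\tau\le c$, then $C\tau^{-4}\log(2/\tau)$ queries suffice on admissible programs.*

(ii) *If $\eta<\eta^*$, $0<\theta\le1/2$, and $\tau\le c\theta^2$, then $c\exp(ne^{-C/\sqrt\theta})$ queries are necessary on θ-regular programs.*

*Proof.* Put $\psi(s)=s/(\varepsilon(\alpha-s))$, so that $\psi(\eta^*)=\Delta$.

(i) Fix $\bar\eta\in(\eta^*,\alpha)$. Starting at the origin, iterate Procedure 𝒟 on $f+\psi(\min\{v,\bar\eta\})$ with $\delta=\epsilon=\tau$. There are $O(\tau^{-2})$ steps. All iterates have $v\le\eta^*$, and the function equals $Z$ near their τ-balls.

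(ii) Fix $\eta'\in(\eta,\eta^*)$, and take the rule of Proposition 5 with $b=\psi'$ on $[0,\eta']$. It has no barrier of height Δ. Use the programs and the tolerance $\tau=\mu^2$ of Section 4.

Suppose that an ordinary point $x$ solves the present task with tolerance $\tau/3$. On $B(x;\tau/3)$ we have $v\le\eta'$. At a point $\tilde x$ of this ball, each element of $\partial Z$ has the form

$$\nabla f+\lambda_0\xi_0+\lambda_1\xi_1,\qquad\xi_i\in\partial u_i(\tilde x),\quad0\le\lambda_i\le\psi'(v(\tilde x)).$$

Because the coefficients are nonnegative, taking convex combinations gives (1) with $\lambda_0\ge0$ and $0\le\lambda_1\le\max_{\tilde x}\psi'(v(\tilde x))\le M$.

Case 1 of Section 4 then excludes $\|x\|\ge R-1$. Otherwise $v=u_1$ on the ball, so $\lambda_1\in\Lambda_\tau(u(x))$, which Case 2 excludes. Thus no ordinary point solves the task, and the count of queries is unchanged. □

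Finally, we locate the conditioning at which regularity becomes useful.

**Corollary 7.** *Suppose that Λ has no barrier of height Δ and that $\Lambda(0)\supseteq\mathcal K\cap B(0;4L)$. Consider θ-regular programs with $n$ large.*

(i) *If $\theta\le c/\log^2n$, a τ-solution can be found with a number of queries polynomial in $n/\tau$.*

(ii) *If $C/\log^2n\le\theta\le1/2$ and $\tau\le c/\log^4n$, at least $c\,e^{\sqrt n}$ queries are necessary.*

*Proof.* With suitable constants, the exponent in Theorem 1(iii) is at most 1 in the first case. The exponent in Theorem 1(ii) is at least $\sqrt n$ in the second. □

## 6. Algorithm Models

Both models decrease a function

$$W(x)=f(x)+\Psi(u_0(x),u(x)),$$

where Ψ is $C^1$ with a gradient that is $O(1)$ and $O(1/\tau)$-Lipschitz. They call Procedure 𝒟 with $\epsilon=\tau/4$ and $\delta=c\tau^2$.

On $B(x;\delta)$, the vector $\nabla\Psi(u_0,u)$ varies by $O(\delta/\tau)$. By the chain rule [5, Theorem 2.3.9], for small $c$ a certificate at $x$ therefore implies

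$$\operatorname{dist}\Big(0,\ \partial_\tau f(x)+\sum_{i=0}^r\partial_i\Psi(u_0(x),u(x))\,\partial_\tau u_i(x)\Big)\le\tau/2. \tag{11}$$

In each model the number of randomized calls is bounded in advance. We divide a failure probability of 1/3 equally among them and stop the run if it exceeds its budget.

**Algorithm Model I.**

*Data.* Ψ, τ.

*Step 0.* Set $x=0$.

*Step 1.* Apply Procedure 𝒟 to $W$ at $x$. If it gives a certificate, output $x$.

*Step 2.* Set $x=x^+$ and go to Step 1.

*Proof of Theorem 1(i).* Let ψ be a barrier. The set $\{\psi<\Delta\}$ is bounded, so ψ is bounded below. Let $\tilde\psi(u)$ be the average of $\psi(u+w)$ against a fixed smooth probability kernel, scaled to have support in $\operatorname{int}\mathcal K\cap B(0;\zeta)$. Take

$$\Psi(u_0,u)=\lambda_0u_0+(1+a)\tilde\psi(u),\qquad a=c_1\tau,\quad\zeta=c_2a,$$

with $c_1,c_2$ small constants and $\lambda_0$ a large constant.

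Since $W(0)-\inf W=O(1)$, Model I stops after $O(\tau^{-3})$ calls. Each costs $O(\tau^{-2}\log(2/\tau))$ queries. At the output $x$, descent gives

$$\lambda_0u_0(x)+(1+a)\tilde\psi(u(x))\le\Delta+O(\zeta).$$

Hence $u_0(x)\le\alpha$, and $\psi\le\Delta/(1+a)+O(\zeta)<\Delta$ on $\mathcal K\cap B(u(x);\zeta)$. By Definition 2,

$$\lambda:=\nabla\tilde\psi(u(x))\in\Lambda_\zeta(u(x))\subseteq\Lambda_\tau(u(x)).$$

Replacing $(1+a)\lambda$ by λ changes the left side of (11) by $O(a)\le\tau/2$. So $x$ is a τ-solution. □

The second model needs a step that reduces the violation. The key fact is that, when all gradients have nearly unit norm, a single direction gives descent from every point of a ball much larger than the step.

**Proposition 8.** *Let $D\le n$ be a power of two, and put $\vartheta=[8(15\log_2D+67)]^{-2}$. Let $V$ be 1-Lipschitz on $B(x;\varrho)$, and suppose that all its generalized gradients at interior points have norm at least $1-\vartheta$. For $0<\gamma\le1/2$, one can find, with probability at least $1-\gamma$, a point $x^+\in B(x;\varrho)$ with*
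$$V(x^+)+\tfrac14\|x^+-x\|\le V(x)-\frac{\varrho}{10^4D}.$$
*The number of evaluations of $V$ is $e^{10n/D}$ times a polynomial in $n$ and $\log(1/\gamma)$.*

*Proof.* *(a) Affine approximation.* Let $t>0$ and $H=t/\sqrt\vartheta$, and suppose $B(y;H)\subseteq B(x;\varrho)$. For $0<a<1-\vartheta$, neither of the functions $\pm V+a\|\cdot-y\|$ has an interior minimizer on $B(y;H)$. Letting $a\uparrow1-\vartheta$, we obtain unit vectors $e_\pm$ with

$$\pm\big(V(y+He_\pm)-V(y)\big)\ge(1-\vartheta)H .$$

Thus $\|e_+-e_-\|\ge2(1-\vartheta)$, and so $\|e_++e_-\|^2\le8\vartheta$. For $\|w\|\le t$ we have $\|He_\pm-w\|\le H-\langle e_\pm,w\rangle+t^2/(2H)$. The Lipschitz condition then gives

$$\langle e_+,w\rangle-\tfrac32\sqrt\vartheta\,t\ \le\ V(y+w)-V(y)\ \le\ -\langle e_-,w\rangle+\tfrac32\sqrt\vartheta\,t .$$

So the unit vector $d(y,t):=e_+$ satisfies

$$|V(y+w)-V(y)-\langle d(y,t),w\rangle|\le5\sqrt\vartheta\,t\qquad(\|w\|\le t). \tag{12}$$

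If $B(y;t)\subseteq B(\tilde y;2t)$ and both vectors are defined, comparing the two approximations on the smaller ball gives $\|d(y,t)-d(\tilde y,2t)\|\le15\sqrt\vartheta$.

*(b) A common descent direction.* Put $S=\varrho/(10^4D)$ and $t=S/D$. Let $y_0\in B(x;96DS)$. Since $\vartheta^{-1/2}\le536D$, the ball $B(y_0;16S/\sqrt\vartheta)$ lies in $B(x;\varrho)$. Put $d=d(y_0,16S)$.

For $y\in B(y_0;8S)$, the chain

$$B(y;t)\subseteq B(y;2t)\subseteq\dots\subseteq B(y;8S)\subseteq B(y_0;16S)$$

has $\log_2D+4$ inclusions. Hence $\|d(y,t)-d\|\le15(\log_2D+4)\sqrt\vartheta$. By (12) and the choice of ϑ,

$$V(y-td)\le V(y)-\tfrac78t\qquad\text{for all }y\in B(y_0;8S). \tag{13}$$

*(c) One round.* Extend $V$ to $\mathbb R^n$ by composing it with the projection onto $B(x;\varrho)$. Let $X$ be a centered Gaussian vector with covariance $I/n$, and put

$$P=V+\tfrac14\|\cdot-x\|,\qquad P_s(y)=\mathbb E\,P(y+sX).$$

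These functions are $\frac54$-Lipschitz, and $|P_s-P_{\tilde s}|\le\frac54|s-\tilde s|$.

Let $b=\sqrt{tS/10}$ and $\tilde S=\sqrt{S^2+b^2}$. Markov's inequality gives $\Pr[\|\tilde SX\|>8S]\le1/32$. By (13),

$$P_{\tilde S}(y_0-td)-P_{\tilde S}(y_0)\le\Big(\frac14-\frac78+\frac{15}8\cdot\frac1{32}\Big)t\le-\frac9{16}t .$$

Also $P_{\tilde S}(y_0)-P_S(y_0)\le\frac54\,b^2/(2S)=t/16$. Thus $Y=y_0-td+bX$ satisfies

$$\mathbb E\,P_S(Y)=P_{\tilde S}(y_0-td)\le P_S(y_0)-t/2 .$$

By the Gaussian Poincaré inequality [1] and $D\le n$, the variance of $P_S(Y)$ is at most $\frac{25}{16}b^2/n\le\frac5{32}t^2$. Consider the set

$$\mathcal E=\{y\in B(y_0;3S):\ P_S(y)\le P_S(y_0)-t/4\}.$$

We have $t+6b\le3S$ and $\Pr[\|X\|>6]\le1/36$. Cantelli's inequality therefore gives $\Pr[Y\in\mathcal E]\ge\frac27-\frac1{36}\ge\frac14$.

The direction $d$ is unknown, so we sample $y_0+bX$ instead. The likelihood ratio of $Y$ with respect to this vector has second moment $\exp(nt^2/b^2)=e^{10n/D}$. By the Cauchy–Schwarz inequality,

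$$\Pr[y_0+bX\in\mathcal E]\ge e^{-10n/D}/16 .$$

Draw $O(e^{10n/D}\log(D/\gamma))$ such points and discard those outside $B(y_0;3S)$. Estimate $P_S$ at each remaining point to within $t/16$ by a sample mean. By Gaussian concentration [1], a number of samples polynomial in $n$ and $\log(1/\gamma)$ suffices at each point for all the estimates to be accurate together. Move to the point with the smallest estimate. With probability at least $1-\gamma/(32D)$, this decreases $P_S$ by at least $t/8$.

*(d) Iteration.* Perform $32D$ rounds, starting from $x$. The centers stay in $B(x;96DS)$, and $P_S$ decreases by at least $4S$. Since $|P-P_S|\le\frac54S$, the last center $x^+$ satisfies $P(x^+)\le P(x)-S$. □

**Algorithm Model II.**

*Data.* Ψ, τ, θ, $D$, ϱ.

*Step 0.* Set $x=0$.

*Step 1.* If $v(x)>\tau/2$, obtain $x^+$ from Proposition 8 with $V=v/(1+\theta)$ and go to Step 3.

*Step 2.* Apply Procedure 𝒟 to $W$ at $x$. If it gives a certificate, output $x$.

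*Step 3.* Set $x=x^+$ and go to Step 1.

*Proof of Theorem 1(iii).* We may assume $\tau\le\alpha/2$. Let $D$ be the largest power of two with $D\le n$ and $\vartheta\ge2\theta$. For small θ it exists, and its maximality gives

$$10n/D\le20+ne^{-c/\sqrt\theta}.$$

Take $\Psi(w)=8L\|w\|^2/\tau$ for $\|w\|\le\tau/4$, and $\Psi(w)=4L(\|w\|-\tau/8)$ otherwise. Choose $\varrho=c\tau$, and the constant in δ, so that $v$ changes by at most $\tau/4$ over distances ϱ and δ.

Every iterate has $v\le\tau$. Indeed, Step 2 moves by at most δ from a point with $v\le\tau/2$, and Step 1 decreases $v$.

When the test in Step 1 is met, we therefore have $\tau/4<v\le\alpha$ on $B(x;\varrho)$. By A2(θ), $V$ is 1-Lipschitz there, and its generalized gradients have norm at least $1-2\theta\ge1-\vartheta$. So Proposition 8 applies, and

$$W(x)-W(x^+)\ge4L\big(v(x)-v(x^+)\big)-L\|x^+-x\|\ge\frac{4L\varrho}{10^4D}.$$

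Since $W(0)-\inf W\le\Delta$, there are $O(n/\tau)$ calls to Proposition 8 and $O(\tau^{-3})$ calls to Procedure 𝒟. This gives the stated number of queries.

At the output, $v(x)\le\tau/2$, and (11) holds with $(\lambda_0,\lambda)=\nabla\Psi(u_0(x),u(x))$. This vector lies in $\mathbb R_+\times\mathcal K$ and has norm at most $4L$. Hence $\lambda\in\Lambda(0)\subseteq\Lambda_\tau(u(x))$, and $x$ is a τ-solution. □
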